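# Which Scales Slow Submodular Minimization from 1-Local Comparisons? The Rate for Every Known Transfer Function, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a $[0,1]$-valued submodular function on $n\ge2$ elements with $T$ noisy comparisons, each between sets that differ in at most one element. The joint dependence of the minimax error on $n$ and $T$ was known under regularity and shape conditions on the transfer function, and was posed as an open problem in general. We determine it, up to a logarithmic factor, for every known, continuous, strictly increasing transfer function. Let $\Omega(r,s)$ be the length of the longest subinterval of $[0,r]$ on which the variance-stabilized response changes by at most $s$, and put $\Upsilon=\max_{1\le k\le n/2}k\,\Omega(1/k,\sqrt{k/T})$. The minimax error lies between $\Upsilon/48$ and $C\Upsilon\log^{3/2}(n/\Upsilon)$, where $C$ is an absolute constant. The lower bound uses sums of two-element functions. The upper bound uses a new algorithm in which elements finance the measurement of their marginals through fair bets. Intermediate values of $k$ can dominate by polynomial factors. For one transfer function with positive derivative at zero, the error is $T^{-1/7}$ up to logarithms throughout $T^{1/7}\le n\le T^{5/21}$, although its rate at every fixed $n$ is $T^{-1/3}$.

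## 1 Introduction

In dueling submodular minimization (Sho & Ito, 2026), an algorithm chooses two sets and observes a random sign. The mean of this sign is a transfer function $\rho$ applied to the difference of the two values. A query is 1-local if the sets differ in at most one element.

Anonymous (2026) proves two minimax theorems for 1-local queries. Both involve the inverse $\psi$ of the odd part of $\rho$. When $\psi$ satisfies regularity and shape conditions, the error after $T$ comparisons on $n$ elements has order $n\psi(\sqrt{n/T})$, capped at one. For arbitrary $\rho$ and fixed $n$, its order is the modulus of continuity of $\psi$ at $T^{-1/2}$. The upper and lower bounds in the second theorem differ by a factor exponential in $n$, and that paper leaves the general joint rate open. How far can its two lower bounds be raised?

**A joint rate without regularity.** We give a lower bound for each scale $1/k$ of marginal values, and prove that the largest is tight up to a logarithmic factor. Define

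$$\Lambda(t)=\tfrac12\big[\arcsin\rho(t)-\arcsin\rho(-t)\big],$$

$$\Omega(r,s)=\max\{y-x:\ 0\le x\le y\le r,\ \Lambda(y)-\Lambda(x)\le s\},$$

and, with $k$ ranging over integers,

$$\Upsilon=\Upsilon_{n,T}(\rho)=\max_{1\le k\le n/2}\ k\,\Omega\Big(\frac1k,\sqrt{\frac kT}\Big).\tag{1}$$

For every known, continuous, strictly increasing transfer function and all $n\ge2$, the minimax expected suboptimality under 1-local queries satisfies

$$\frac{\Upsilon}{48}\ \le\ R^{(1)}_{n,T}(\rho)\ \le\ C\,\Upsilon\log^{3/2}(n/\Upsilon)\tag{2}$$

(Theorem 2). The constant $C$ does not depend on $\rho$, so the transfer function may even vary with $n$ and $T$.

| Transfer function | Anonymous (2026) | Order of $\Upsilon$ |
|---|---|---|
| Analytic example $\rho_*$ of that paper | $\Theta_n(T^{-1/6})$ | $n^{3/2}T^{-1/2}+T^{-1/6}$ |
| Piecewise cubic $\rho_{\rm c}$ | $\Theta_n(T^{-1/6})$ | $n^{1/2}T^{-1/6}$ |
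| Piecewise linear $\rho_{\rm p}$ | $\Theta_n(T^{-1/3})$ | $n^{3/2}T^{-1/2}+\min\{n^{4/3}T^{-1/3},T^{-1/7}\}$ |
| Sigmoid of strength $b\ge1$, with $T\ge e^b$ | $\Theta_b(n^{3/2}T^{-1/2})$ | $(n^{3/2}+e^{b/2})/(b\sqrt T)$ |

Table 1: Error under 1-local queries, capped at one. The middle column shows what the earlier minimax theorems give. The last column is the minimax error up to the logarithm in Equation (2). Section 5 defines the examples.

**Flatness at intermediate scales.** For fixed $\rho$, the term $k=1$ recovers the earlier fixed-dimension rate. The term $k=\lfloor n/2\rfloor$ recovers the earlier joint rate where that rate applies. These two terms do not suffice. For $\rho_{\rm p}$ and $T=n^5$, both are $O(1/n)$, while the error is $n^{-5/7}$ up to logarithms. Moreover, $\rho_*$ and $\rho_{\rm c}$ have inverses of the same order at zero and moduli of continuity of the same order, yet their joint rates differ polynomially.

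**Proof strategy.** The lower bound places $k$ independent decisions on disjoint pairs of elements, giving each pair a range of $1/k$. For the upper bound, we first reduce all transfer functions to a single problem. In that problem, measuring a marginal on the scale $r$ with error $\gamma r$ has price $r/\gamma^2$. We must then reach error $\epsilon$ at a total price near $\epsilon^{-2}$.

The usual subgradient analysis does not achieve this, because it multiplies the noise in even one large marginal by the diameter $\sqrt n$ of the cube. Our algorithm instead keeps an account for each element and each threshold. Measurements are financed by fair bets on these accounts, and an element that loses a bet moves along the chain. Two passes produce a chain in which every marginal is financed. Submodularity bounds the unspent balance at each threshold by an absolute constant, and this bound replaces the diameter.

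### 1.1 Related Work

**Submodular minimization.** The closest work is Anonymous (2026). We use its two-element instances as building blocks and adapt its restart argument for a fixed budget. Its joint rate has no logarithmic loss, so it remains sharper than Equation (2) within its class. Sho & Ito (2026) introduced the model and treated linear and sigmoid responses, building on the noisy-value model of Ito (2019).

With exact values, Axelrod et al. (2020) reach error $\epsilon$ in $\widetilde O(n/\epsilon^2)$ evaluations. Their method sums many marginals by subtracting the values of distant sets, which a single 1-local query cannot do. Integer labels on elements appear in combinatorial algorithms such as that of Iwata & Orlin (2009). The observation that few elements can successively have large marginals underlies the decompositions of Gupta et al. (2011) and Feldman et al. (2013). Our balance bound applies it along the trajectory of an algorithm.

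**Optimization from comparisons.** Saha et al. (2025) treat continuous convex objectives and transfer functions with a series expansion at zero. Zhang et al. (2026) study saturation of the response in dueling bandits. Fox & Woodruff (2026) minimize symmetric submodular functions using noiseless comparisons that need not be local.

**Estimation and priced queries.** The function $\Omega$ is a localized Hellinger modulus in the spirit of Donoho & Liu (1991). Our lower bound follows Assouad's method (Tsybakov, 2009). Our marginal estimator is a randomized multilevel estimator (Rhee & Glynn, 2015), made one-sided by monotone bounds as in Bernoulli factories (Nacu & Peres, 2005). The bets are a form of Russian roulette from Monte Carlo simulation. Charikar et al. (2002) study queries with known prices. Here the price needed to cover a marginal depends on its unknown size.

## 2 Model and Reduction

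Let $n\ge2$, and let $f:2^{[n]}\to[0,1]$ be submodular with minimum $f^\star$. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$ for $i\notin S$, and $x^\pm=\max\{\pm x,0\}$. Logarithms are natural unless a base is shown.

A *transfer function* is a continuous, strictly increasing map $\rho:[-1,1]\to(-1,1)$ with $\rho(0)=0$. It is known to the algorithm. A query $(A,A')$ with $|A\triangle A'|\le1$ returns a fresh random sign with mean $\rho(f(A)-f(A'))$. We study

$$R^{(1)}_{n,T}(\rho)=\inf_{\mathcal A}\sup_f\ \mathbb E\big[f(\widehat S_{\mathcal A})-f^\star\big],$$

where $\mathcal A$ ranges over adaptive randomized algorithms that make at most $T$ such queries almost surely. Computation is not charged. This is the model of Anonymous (2026).

**The localized modulus.** The function $\Lambda$ is odd, continuous, and strictly increasing. Splitting an interval into pieces of equal $\Lambda$-increment gives

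$$\Omega(r,cs)\le\lceil c\rceil\,\Omega(r,s)\qquad(c>0).\tag{3}$$

Since $0<\Omega(r,s)\le r$ for $r,s>0$, we have $0<\Upsilon\le1$. For fixed $\rho$, arcsine is bi-Lipschitz on the range of $\rho$. Replacing $\Lambda$ by the odd part $\Gamma(t)=[\rho(t)-\rho(-t)]/2$ therefore changes $\Omega$ and $\Upsilon$ only by factors depending on $\rho$.

**Chains.** Given an ordered list of $[n]$, let $g_i$ be the marginal of $i$ with respect to its predecessors. Diminishing returns gives $\sum_{i\in S}g_i\le f(S)-f(\varnothing)$, with equality when $S$ is a prefix. Applying this to $S=\{i:g_i>0\}$ and using equality for $[n]$ yields

$$\sum_i g_i^+\le1,\qquad\sum_i g_i^-\le1.\tag{4}$$

Suppose the *levels* $z\in\{0,\dots,m\}^n$ are nonincreasing along the list. Fix a minimizer $S^\star$ and put $z^\star=m\mathbf 1_{S^\star}$. Every level set is a prefix, so

$$\sum_{h=1}^m\big[f(\{i:z_i\ge h\})-f^\star\big]\le\langle g,z-z^\star\rangle.\tag{5}$$

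**Priced measurements.** Let $1/\sigma$ be the largest power of two not exceeding $n/2$, so that $2\le n\sigma\le4$. The *scales* are $\mathcal R=\{\sigma,2\sigma,\dots,1\}$.

Let $\theta=\pm f(i\mid S)$ be a signed marginal. A *measurement* of $\theta$ at scale $r\in\mathcal R$ and depth $j\in\{1,\dots,J\}$ has price $4^jr$. It returns a number $Y$ with

$$\big|Y-\min\{\theta^+,r\}\big|\le2^{-j}r.\tag{6}$$

A *measurement oracle* draws $Y$ afresh from a law that depends on $(\theta,r,j)$. This law is unknown and may be biased in any way consistent with Equation (6).

**Lemma 1 (From comparisons to prices).** *Suppose $\epsilon=\Upsilon_{n,T}(\rho)\le1/4$. Put*

$$L=\log(n/\epsilon),\qquad J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad B=\frac1{100\epsilon^2L}.$$

*Suppose an algorithm with depth at most $J$ and total price at most $B$ has expected suboptimality at most $\eta$ for every $f$ and every measurement oracle. Then $R^{(1)}_{n,T}(\rho)\le\eta+\epsilon$.*

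The proof, in Appendix A, inverts $\Lambda$ at an empirical estimate. It is the only step of the upper bound that involves the transfer function.

## 3 A Joint Rate for Every Transfer Function

**Theorem 2 (Joint minimax rate).** *There is an absolute constant $C$ such that, for every transfer function $\rho$ as in Section 2 and all integers $n\ge2$ and $T\ge1$,*

$$\frac{\Upsilon}{48}\le R^{(1)}_{n,T}(\rho)\le C\,\Upsilon\log^{3/2}(n/\Upsilon),\qquad\Upsilon=\Upsilon_{n,T}(\rho).$$

*The lower bound holds already for sums of two-element functions on known disjoint pairs.*

**The hard instances.** Fix $k\le n/2$ and $0\le x\le y\le1/k$, and put $d=y-x$. The two-element functions of Anonymous (2026, Section 5) are

| | empty set | either singleton | both elements |
|---|---|---|---|
| $F_0$ | $0$ | $y$ | $d$ |
| $F_1$ | $d$ | $y$ | $0$ |

We put one of these on each of $k$ disjoint pairs and add them. The restriction $y\le1/k$ keeps the sum in $[0,1]$. A typical pair receives $O(T/k)$ queries, so its type stays uncertain when $\Lambda(y)-\Lambda(x)$ is a small multiple of $\sqrt{k/T}$. Each mistake costs at least $d$. Appendix B turns this into the lower bound.

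**The matching algorithm.** The main task is to show that interactions among many elements create no further obstruction.

**Theorem 3 (Priced marginals).** *For $n\ge2$, $J\ge2$, and $B>0$, there is an algorithm with depth at most $J$ and total price at most $B$ almost surely such that, for every $f$ and every measurement oracle,*

$$\mathbb E[f(\widehat S)-f^\star]\le C\left(\sqrt{\frac{J(J+\log n)}{B}}+2^{-J}\right),$$

*where $C$ is absolute.*

With the parameters of Lemma 1, we have $J+\log n=O(L)$ and $2^{-J}\le2\epsilon$. Theorem 3 then gives $R^{(1)}_{n,T}(\rho)=O(\epsilon L^{3/2})$. When $\Upsilon>1/4$, the upper bound in Theorem 2 follows from $R^{(1)}_{n,T}(\rho)\le1$.

## 4 Minimization with Priced Marginals

The algorithm uses three operations on a signed marginal $\theta$.

**Searches.** A *search* visits the scales $\sigma,2\sigma,\dots$ in order. At scale $r$ it takes a measurement $Y$ of depth two, and stops if $Y<3r/4$ or $r=1$. It returns the last scale visited, denoted $\beta$.

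**Bids.** A *bid* with stake $W\in(0,\infty]$ draws $V$ uniformly from $(0,1)$ and starts a search.

- If the search reaches a scale $r>W/V$, the bid *fails* before measuring there. Its *reserve* is $0$ and its *charge* is $W$.
- Otherwise the bid *succeeds*. Its reserve is $\beta$ and its charge is $\min\{W,\beta\}$.

A small stake can thus cover a large marginal, with proportionally small probability.

**Lemma 4 (Bids are fair).** *A search has price at most $32\beta$, and*

$$\theta^+\le\beta\le\sigma+4\theta^+.\tag{7}$$

*A bid succeeds with probability at least $\min\{1,W\}$. Its expected reserve equals its expected charge. Its expected price is at most $16|\mathcal R|$ times this quantity.*

**Refunds.** A reserve may exceed the marginal it covers. A *refund* is a nonnegative estimate of the excess.

**Lemma 5 (One-sided estimation).** *Given $r\in\mathcal R$ with $\theta^+\le r$, one can generate $X=\operatorname{Refund}(\theta,r)\ge0$ at expected price at most $2Jr$, with*

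$$\theta^+\le r-\mathbb EX\le\theta^++4\cdot2^{-J}r,\qquad\mathbb EX^2\le65Jr^2.$$

Appendix C proves both lemmas.

**Levels and accounts.** Fix an integer $m\ge1$. Each element $i$ has a level $z_i\in\{0,\dots,m\}$. *Gate* $h$ lies between levels $h-1$ and $h$, and we call $i$ *above* gate $h$ if $z_i\ge h$. Element $i$ has a real account $a_i(h)$ at every gate $h\in\mathbb Z$. Gates $1,\dots,m$ are *inner*. The accounts at the other gates serve only the analysis.

All levels and accounts start at zero. At the start of each round, the inner accounts satisfy

$$a_i(h)\ge0\quad(h\le z_i),\qquad a_i(h)\le0\quad(h>z_i).\tag{8}$$

There are two kinds of bid on a marginal $\theta=f(i\mid P)$.

- A *positive bid at gate $h$* is a bid on $\theta$ with stake $\sigma+a_i(h)$. Its charge is subtracted from $a_i(h)$.
- A *negative bid at gate $h$* is a bid on $-\theta$ with stake $\sigma-a_i(h)$. Its charge is added to $a_i(h)$.

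At gates $0$ and $m+1$, the stake is $\infty$ instead. We call the reserve of a successful bid positive or negative according to the kind of bid. Its amount is positive in both cases.

**One round.** List the elements by nonincreasing level. An element's *current marginal* is taken with respect to its predecessors in the current list. Each pass begins with every element unfinished.

1. **Forward pass.** While unfinished elements remain, let $i$ be the first one. Make a positive bid on its current marginal at gate $z_i$. If the bid succeeds, $i$ is finished. Otherwise lower $z_i$ by one and place $i$ first among the elements of its new level.

2. **Backward pass.** While unfinished elements remain, let $i$ be the last one, and put $h=z_i+1$. Make a negative bid on its current marginal at gate $h$. If the bid succeeds, $i$ is finished. Otherwise make a positive bid at gate $h$ on $f(i\mid\{i':z_{i'}\ge h\})$. If this second bid succeeds, set $z_i=h$ and place $i$ last among the elements of level $h$. If it fails, leave $i$ in place. In both cases $i$ remains unfinished.

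3. **Recording.** Record the level vector $z$, and let $g$ denote the marginals of the final list. Let $\beta_i^+$ be the last positive reserve of $i$, and $\beta_i^-$ its negative reserve. Run a fresh search on $g_i$, and let $u_i$ be the smaller of its output and $\beta_i^+$. Draw
$$X_i^+=\operatorname{Refund}(g_i,u_i),\qquad X_i^-=\operatorname{Refund}(-g_i,\beta_i^-).$$

4. **Deposits.** For each $i$, do the following.
   - Add each positive reserve won at a gate $h$ in this round to $a_i(h+1)$, withholding $u_i$ from the last one.
   - Split $X_i^+$ into portions of size $u_i$, the final portion possibly smaller. Add one portion at each of the gates $z_i+1,z_i+2,\dots$ until none remains.
   - Split $X_i^-$ likewise into portions of size $\beta_i^-$. Subtract one portion at each of the gates $z_i,z_i-1,\dots$ until none remains.

   The additions are *positive deposits*, and the subtractions are *negative deposits*.

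5. **Cancellation.** While some $i$ has inner gates $h<h'$ with $a_i(h)<0<a_i(h')$, move both accounts toward zero by the smaller of their absolute values. Then reset $z_i$ to the highest inner gate with $a_i(h)>0$, or to $0$ if there is none. This restores Equation (8).

After $K$ rounds, choose a recorded vector $z$ and an inner gate $h$ independently and uniformly. Return $\{i:z_i\ge h\}$.

**Two passes suffice.** The forward pass covers every positive marginal. A move in the backward pass can only decrease the marginals of the other elements, so their positive reserves remain sufficient.

**Lemma 6 (One round).** *Condition on any history before a round. The number of bids has finite expectation, and*

$$g_i^+\le u_i\le\sigma+4g_i^+,\qquad g_i^-\le\beta_i^-\le\sigma+4g_i^-.$$

*The sum $Z$ of all reserves in the round satisfies $\mathbb EZ\le32$. The expected price of the round is $O(J+\log n)$.*

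**Unspent balances stay bounded.** A large positive deposit at gate $h$ occurs only if the element had a large marginal with respect to a set containing everything above $h$. While that balance remains large, the element stays above $h$. Every later deposit at $h$ is therefore justified by a marginal taken in its presence, and these marginals telescope.

**Lemma 7 (Balance bound).** *After any number of rounds, every inner gate $h$ satisfies $\sum_i|a_i(h)|\le36$ almost surely.*

**From balances to suboptimality.** Consider the potential

$$\Phi=\sum_i\sum_{h\in\mathbb Z}\big(h-\tfrac12-z_i^\star\big)\,a_i(h).\tag{9}$$

In expectation, a round withdraws approximately $g_i$ from the accounts of $i$ near level $z_i$. This lowers $\Phi$ by about $\langle g,z-z^\star\rangle$. Lemma 7 prevents $\Phi$ from falling below $-36m^2$.

**Lemma 8 (Convergence).** *The output after $K$ rounds satisfies*

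$$\mathbb E[f(\widehat S)-f^\star]\le\frac{36m}{K}+\frac{32+1040J}{m}+64\cdot2^{-J}.$$

Taking $m=\lceil\sqrt{JK}\rceil$ and capping the price gives Theorem 3. Appendix D contains the proofs.

## 5 Flatness at Intermediate Scales

Put $r_j=2^{-j}$. We define two odd transfer functions by their values on $(0,1]$. The first repeats a cubic flat point at every dyadic scale:

$$\rho_{\rm c}(t)=\frac{3r_j}{4}+\frac{2}{r_j^2}\Big(t-\frac{3r_j}{2}\Big)^3\qquad(r_j\le t\le2r_j,\ j\ge1).$$

The second, $\rho_{\rm p}$, is continuous with countably many linear pieces. It has slope $r_j/2$ on $I_j=[r_j,r_j+r_j^2]$ for each $j\ge2$, and slope $1/2$ elsewhere. Thus $\rho_{\rm p}(t)=t/2+O(t^2)$, and its inverse is Lipschitz on every compact set avoiding zero.

**Proposition 9.** *For all $n\ge2$ and $T\ge1$, with absolute constants,*

$$\Upsilon_{n,T}(\rho_{\rm c})\asymp\min\{1,\ n^{1/2}T^{-1/6}\},$$

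$$\Upsilon_{n,T}(\rho_{\rm p})\asymp\min\Big\{1,\ n^{3/2}T^{-1/2}+\min\{n^{4/3}T^{-1/3},\,T^{-1/7}\}\Big\}.$$

For $\rho_{\rm p}$ and a given budget, the rate first grows with $n$. It then stays at $T^{-1/7}$ for $T^{1/7}\le n\le T^{5/21}$, and grows again beyond that range. In the middle range, our hard instances use about $T^{1/7}$ pairs and ignore the remaining elements.

For analytic and sigmoid responses, the two extreme scales do suffice.

**Proposition 10.** *Let $n\ge2$ and $T\ge1$.*

*(i) Suppose $\Gamma$ extends analytically to a neighborhood of $[0,1]$. Let $p$ be its order of vanishing at zero. Let $q$ be the largest order to which $\Gamma-\Gamma(t)$ vanishes at $t$, over $t\in(0,1]$. Then*

$$\Upsilon_{n,T}(\rho)\asymp_\rho\min\{1,\ n(n/T)^{1/(2p)}+T^{-1/(2q)}\}.$$

*(ii) For $\rho(t)=\tanh(bt/2)$ with $b\ge1$ and $T\ge e^b$, with absolute constants,*

$$\Upsilon_{n,T}(\rho)\asymp\min\Big\{1,\ \frac{n^{3/2}+e^{b/2}}{b\sqrt T}\Big\}.$$

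The example $\rho_*(t)=t^5/5-t^3/6+t/16$ of Anonymous (2026) has $p=1$ and $q=3$. Both $\rho_*$ and $\rho_{\rm c}$ satisfy $\psi(s)\asymp s$ and $\Omega(1,s)\asymp s^{1/3}$ near zero. Yet for $T\ge n^{9/2}$, their values of $\Upsilon$ differ by a factor of order $\sqrt n$. Hence the orders of $\psi$ and of its global modulus together do not determine the joint rate. Appendix E proves both propositions.

## 6 Discussion

Under 1-local queries with a known transfer function, general submodular functions are at most a logarithmic factor harder than sums of two-element functions. The transfer function selects how many pairs the hard instance uses. A flat region near the value gap $1/k$ can be exploited by about $k$ pairs at once, however many elements are available.

We have not shown that any logarithmic loss in Theorem 2 is necessary. Three steps each contribute a square root of a logarithm: the confidence level in Lemma 1, the price summed over scales and depths, and the second moment of a refund. Whether $R^{(1)}_{n,T}(\rho)\asymp\Upsilon_{n,T}(\rho)$ always holds remains open. The lower bound uses locality, so the theorem does not determine the rate for unrestricted queries.

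## References

Anonymous. When do nonlinear preferences slow submodular minimization? Manuscript under review at ICLR 2027, 2026.

Brian Axelrod, Yang P. Liu, and Aaron Sidford. Near-optimal approximate discrete and continuous submodular function minimization. In *SODA*, 2020. arXiv:1909.00171.

Moses Charikar, Ronald Fagin, Venkatesan Guruswami, Jon Kleinberg, Prabhakar Raghavan, and Amit Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 64(4), 2002.

David L. Donoho and Richard C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

Vitaly Feldman, Pravesh Kothari, and Jan Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. In *COLT*, 2013.

James Fox and David P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

Anupam Gupta, Moritz Hardt, Aaron Roth, and Jonathan Ullman. Privately releasing conjunctions and the statistical query barrier. In *STOC*, 2011.

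Shinji Ito. Submodular function minimization with noisy evaluation oracle. In *NeurIPS*, 2019.

Satoru Iwata and James B. Orlin. A simple combinatorial algorithm for submodular function minimization. In *SODA*, 2009.

Serban Nacu and Yuval Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

Aadirupa Saha, Tomer Koren, and Yishay Mansour. Dueling convex optimization with general preferences. In *ICML*, 2025.

Kaien Sho and Shinji Ito. Submodular function minimization with dueling oracle. In *ICLR*, 2026.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Chenggong Zhang, Xuheng Li, Qiwei Di, Weitong Zhang, and Quanquan Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

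## A Auxiliary Facts and the Reduction

### A.1 The arcsine parametrization

Let $P_\alpha$ be the law of a sign with mean $\sin\alpha$, where $|\alpha|\le\pi/2$. Its success probability is $\sin^2(\pi/4+\alpha/2)$. Hence the Hellinger affinity $\operatorname{Aff}(P,Q)=\sum_o\sqrt{P(o)Q(o)}$ satisfies

$$\operatorname{Aff}(P_\alpha,P_{\alpha'})=\cos\frac{\alpha-\alpha'}2.\tag{10}$$

We use the standard inequalities $\mathrm{TV}\le\sqrt{2(1-\operatorname{Aff})}$ and $\mathrm{KL}\ge-2\log\operatorname{Aff}$. Since $-\log\cos x\ge x^2/2$, the second gives $\mathrm{KL}(P_{\alpha'}\|P_\alpha)\ge(\alpha-\alpha')^2/4$.

Let $\widehat\alpha$ be the arcsine of the mean of $N$ independent draws from $P_\alpha$. The Chernoff bound now gives

$$\mathbb P(|\widehat\alpha-\alpha|>s)\le2e^{-Ns^2/4}.\tag{11}$$

### A.2 Proof of Lemma 1

For $r\in\mathcal R$, the number $1/r$ is an integer in $[1,n/2]$. Equation (1) therefore gives

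$$\Omega\big(r,(rT)^{-1/2}\big)\le\epsilon r.\tag{12}$$

We first bound $\epsilon$ from below. Since $\Lambda(\sigma)\le\pi/2$, Equations (3) and (12) imply

$$\sigma=\Omega(\sigma,\pi/2)\le\Big\lceil\tfrac\pi2\sqrt{\sigma T}\Big\rceil\epsilon\sigma.$$

Thus $\frac\pi2\sqrt{\sigma T}\ge1/\epsilon-1\ge3/(4\epsilon)$, and $\epsilon^2\sigma T\ge1/5$. Put $Q=\epsilon^2TL$. As $L\ge\log8>2$, every measurement has $4^jrQ\ge1$.

To simulate a measurement of $\theta$ at scale $r$ and depth $j\le J$, query the corresponding pair $N=\lceil48\cdot4^jrQ\rceil$ times in each orientation. This takes at most $100\cdot4^jrQ$ comparisons. Let $\widehat\alpha_+$ and $\widehat\alpha_-$ be the arcsines of the sample means for the gaps $\theta$ and $-\theta$. Return

$$Y=\Lambda^{-1}\Big(\operatorname{Proj}_{[0,\Lambda(r)]}\tfrac12(\widehat\alpha_+-\widehat\alpha_-)\Big).$$

Set $s=\lfloor2^{-j}/\epsilon\rfloor(rT)^{-1/2}$. Since $2^{-j}\ge\epsilon$, we have $s^2\ge4^{-j}/(4\epsilon^2rT)$, and so $Ns^2/4\ge3L$. By Equation (11), the event

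$$\big|\tfrac12(\widehat\alpha_+-\widehat\alpha_-)-\Lambda(\theta)\big|\le s$$

fails with probability at most $4e^{-3L}\le\epsilon^3/n$. The projection is nonexpansive and maps $\Lambda(\theta)$ to $\Lambda(\min\{\theta^+,r\})$. On this event, Equations (3) and (12) therefore give

$$|Y-\min\{\theta^+,r\}|\le\Omega(r,s)\le2^{-j}r.$$

Run the given algorithm with these simulated measurements. Return $\varnothing$ if it attempts to exceed price $B$ or reaches an undefined step. At most $100QB=T$ comparisons are used.

For the analysis, project each $Y$ onto the interval allowed by Equation (6). This defines a valid measurement oracle. The simulated run agrees with the run under that oracle until some projection changes a value. There are at most $B/\sigma\le n/\epsilon^2$ measurements, so the runs differ with probability at most $\epsilon$. Suboptimality is at most one, which proves the lemma. ∎

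## B Proof of the Lower Bound in Theorem 2

Fix an integer $1\le k\le n/2$ and put $s=\sqrt{k/(32T)}$. Choose $0\le x\le y\le1/k$ with $\Lambda(y)-\Lambda(x)\le s$ and $d=y-x=\Omega(1/k,s)$. Take disjoint pairs $E_1,\dots,E_k\subseteq[n]$. For $v\in\{0,1\}^k$, define

$$f_v(S)=\sum_{j=1}^kF_{v_j}(S\cap E_j).$$

Each summand is submodular because $2y\ge d$. It takes values in $[0,1/k]$ and has minimum zero. Thus $f_v$ is admissible, with minimum zero.

Given an output $\widehat S$, put $\widehat v_j=1$ exactly when $E_j\subseteq\widehat S$. Since $y\ge d$,

$$f_v(\widehat S)\ge d\,|\{j:\widehat v_j\ne v_j\}|.\tag{13}$$

**One comparison.** The law of a response depends on $v_j$ only if the query changes an element of $E_j$. In that case, the two possible gaps are $\{x,y\}$ or $\{-x,-y\}$. Write $\alpha(t)=\arcsin\rho(t)$. The numbers $\alpha(y)-\alpha(x)$ and $\alpha(-x)-\alpha(-y)$ are nonnegative and sum to at most $2s$. By Equation (10), the two response laws have affinity at least $1-s^2/2$.

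**One pair.** Put $N=\lfloor8T/k\rfloor$, and let $N_j$ count the queries that change an element of $E_j$. Fix $j$. Modify the algorithm so that it stops, guessing $v_j$ arbitrarily, just before it would make such a query for the $(N+1)$st time.

Condition on the internal randomness and on the other coordinates of $v$. We claim that, from any history with at most $N'$ such queries still allowed, the two laws of the remaining transcript have affinity at least $1-N's^2/2$. This follows by induction on the total number of remaining queries. A query outside $E_j$ has the same law under both hypotheses and preserves the bound. A query in $E_j$ gives affinity at least

$$(1-s^2/2)^+\big(1-(N'-1)s^2/2\big)^+\ge1-N's^2/2.$$

The full transcripts thus have total variation distance at most $\sqrt{Ns^2}\le1/2$. For uniform $v$, the modified algorithm errs on $v_j$ with probability at least $1/4$. The original algorithm therefore satisfies

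$$\mathbb P(\widehat v_j\ne v_j)\ge\tfrac14-\mathbb P(N_j>N).$$

**Summing over pairs.** Since $\sum_jN_j\le T$, at most $T/(N+1)\le k/8$ indices have $N_j>N$. The expected number of errors is at least $k/8$. Equations (13) and (3), with $\sqrt{32}<6$, give

$$R^{(1)}_{n,T}(\rho)\ge\frac k8\,\Omega(1/k,s)\ge\frac k{48}\,\Omega\big(1/k,\sqrt{k/T}\big).$$

Maximizing over $k$ completes the proof. ∎

## C Bids and Refunds

### C.1 Proof of Lemma 4

If a search stops at $r<1$, then $\min\{\theta^+,r\}\le Y+r/4<r$, so $\theta^+<r$. At $r=1$, the bound $\theta^+\le r$ is automatic. If $\beta>\sigma$, the search continued at $r=\beta/2$, which forces $\theta^+\ge r/2=\beta/4$. This proves Equation (7). The price is $16\sum_{r\le\beta}r\le32\beta$.

For a bid, let $\beta$ be the output that its search would produce if never interrupted. This variable is independent of $V$. The bid succeeds exactly when $V\le W/\beta$. Given $\beta$, this has probability $\min\{1,W/\beta\}\ge\min\{1,W\}$, and the expected reserve is $\min\{W,\beta\}$.

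Failure implies $W<\beta$, so the charge equals $\min\{W,\beta\}$ in both outcomes. Finally, the expected price given $\beta$ is

$$\sum_{r\le\beta}16r\min\{1,W/r\}\le16|\mathcal R|\min\{W,\beta\}.\qquad∎$$

### C.2 Proof of Lemma 5

Set $U_0=r$. For $1\le j\le J$, set $U_j=\min\{r,Y_j+3\cdot2^{-j}r\}$, where $Y_j$ is a measurement at scale $r$ and depth $j$. For every $j\ge0$ and every outcome,

$$\min\{r,\theta^++2\cdot2^{-j}r\}\le U_j\le\min\{r,\theta^++4\cdot2^{-j}r\}.$$

The lower bound at $j-1$ equals the upper bound at $j$. Hence $0\le U_{j-1}-U_j\le8\cdot2^{-j}r$, even when the two variables are drawn independently.

Start with $X=0$. Independently for each $j=1,\dots,J$, with probability $4^{-j}$, draw fresh copies of $U_{j-1}$ and $U_j$ and add $4^j(U_{j-1}-U_j)$ to $X$. Then $X\ge0$. The expectations telescope to $\mathbb EX=r-\mathbb EU_J$, which gives the bounds on the mean.

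The $J$ summands are independent, and each has second moment at most $64r^2$. Since $0\le\mathbb EX\le r$, we get $\mathbb EX^2\le r^2+64Jr^2\le65Jr^2$. The expected price is at most $\sum_{j=1}^J4^{-j}(4^{j-1}+4^j)r\le2Jr$. ∎

## D Analysis of the Algorithm

The following facts about an inner gate are immediate from the bidding rules. A positive bid lowers the account and leaves it at least $-\sigma$, with equality on failure. A negative bid raises it and leaves it at most $\sigma$, with equality on failure.

During the passes, an element crosses a gate only directly after a positive bid there. It crosses downward only if that bid failed. Starting from Equation (8), the inner accounts therefore satisfy

$$z_i\ge h\ \Rightarrow\ a_i(h)\ge-\sigma,\qquad z_i<h\ \Rightarrow\ a_i(h)\le\sigma\tag{14}$$

throughout both passes.

### D.1 Proof of Lemma 6

**Stakes.** In the forward pass, an element bids at most once at each gate, and only at gates at or below its starting level. By Equation (8), each stake is at least $\sigma$.

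Consider a negative bid by $i$ at an inner gate $h=z_i+1$. No earlier bid by $i$ at $h$ in this round has succeeded. A positive success would have left $i$ above $h$ for the rest of the passes, and a negative success would have finished it. There are thus two cases.

- If $i$ has not yet bid at $h$, it began the round below $h$, so $a_i(h)\le0$.
- Otherwise its latest bid at $h$ was a failed positive bid, so $a_i(h)=-\sigma$.

In both cases the stake is at least $\sigma$. A positive bid in the backward pass follows a failed negative bid at the same gate, so its stake is exactly $2\sigma$.

The forward pass makes at most $n(m+1)$ bids. Each negative bid finishes an element with conditional probability at least $\sigma$. The number of bids therefore has finite expectation. By Lemma 4 and optional stopping, we may replace charges by reserves inside expected sums over bids, with any bounded weights fixed before each bid.

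**Coverage.** In the forward pass, the finished elements form a prefix whose order never changes. Let $g'$ denote the marginals of the list at the end of this pass. Each element $i$ then holds a positive reserve in $[(g_i')^+,\ \sigma+4(g_i')^+]$.

In the backward pass, a moving element obtains a reserve for exactly its new marginal. Every other element keeps its predecessors or gains one, so its marginal does not increase. The latest positive reserve of each element thus always bounds its current marginal. In particular, $g_i^+\le\beta_i^+$. Together with Equation (7), this gives the bounds on $u_i$.

The finished elements of the backward pass form a suffix, and their predecessor sets never change. The successful negative bid of $i$ was therefore made on $-g_i$. Equation (7) gives the bounds on $\beta_i^-$.

**Reserves and price.** By Equation (4) and $n\sigma\le4$, the forward reserves sum to at most $8$. The same bound holds for the negative reserves, for the outputs of the fresh searches, and for the $u_i$.

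Each positive bid in the backward pass has charge at most $2\sigma$. It follows a failed negative bid with charge at least $\sigma$. These positive charges therefore total at most twice the negative charges. Replacing charges by reserves bounds the expected sum of the backward positive reserves by $16$. Hence $\mathbb EZ\le8+8+16=32$.

By Lemmas 4 and 5, the expected price of the round is at most $16|\mathcal R|\cdot32+32\cdot8+2J\cdot16=O(J+\log n)$. ∎

### D.2 Proof of Lemma 7

Fix an inner gate $h$.

**Witnesses.** A positive deposit into $a_i(h)$ has one of three types. To each we attach a witness set $P$ not containing $i$.

- (a) It comes from a forward reserve won at gate $h-1$. Let $P$ be the predecessors of $i$ at that bid.
- (b) It comes from a backward positive reserve won at gate $h-1$. Let $P$ be the set of elements at level at least $h-1$ just before $i$ moved.
- (c) It is a portion of $X_i^+$, so $z_i<h$. Let $P$ be the predecessors of $i$ in the final list.

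These witnesses have three properties.

1. The deposit is at most $\sigma+4f(i\mid P)^+$, by Equation (7) and Lemma 6.
2. At the moment defining $P$, element $i$ is below gate $h$, and $P$ contains every element above gate $h$.
3. The recipients of one type of deposit at $h$ in one round can be ordered so that each witness contains all earlier recipients.

For the third property, use the list at the end of the forward pass for type (a), and the final list for type (c). For type (b), use the order of entry into level $h-1$. This works because levels never decrease in the backward pass.

An element wins at most one positive reserve per gate in a round. It thus receives at most two positive deposits at $h$ in that round: one of type (a) or (b), and one of type (c).

**Positive balances.** For any $c\ge\sigma$, every operation other than a positive deposit preserves the inequality $a_i(h)\le c$.

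Let $I$ be the set of elements whose final balance at $h$ exceeds $\sigma$. For $i\in I$, let $t_i$ be the last round with a positive deposit into $a_i(h)$. The balance must exceed $\sigma$ at all times after that round. By Equation (14), $i$ is above gate $h$ throughout the passes of every later round.

In round $t_i$, property 2 and Equation (14) show that $a_i(h)\le\sigma$ at some moment before the deposits. This inequality persists until the deposits are made. By property 1, the final balance satisfies

$$a_i(h)\le3\sigma+4\sum_\tau f(i\mid P_{i,\tau})^+.$$

Here $\tau$ ranges over the types received in round $t_i$, and $P_{i,\tau}$ is the corresponding witness.

Fix a type $\tau$. Let $I_\tau\subseteq I$ consist of the elements for which $P_{i,\tau}$ exists and $f(i\mid P_{i,\tau})>0$. Order $I_\tau$ by increasing $t_i$, breaking ties by property 3. Each witness contains all earlier elements of $I_\tau$. For elements from the same round, this is property 3. Elements from earlier rounds are above gate $h$, so property 2 applies to them. Diminishing returns and telescoping give

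$$\sum_{i\in I_\tau}f(i\mid P_{i,\tau})\le f(I_\tau)-f(\varnothing)\le1.$$

Summing over the three types, and including the elements outside $I$, yields $\sum_ia_i(h)^+\le3n\sigma+12\le24$.

**Negative balances.** The function $\bar f(S)=f([n]\setminus S)$ is submodular with values in $[0,1]$. A negative deposit at $h$ requires $z_i\ge h$. Let $P$ be the successors of $i$ in the final list. Then $P$ contains every element below gate $h$, and $\bar f(i\mid P)=-g_i$. The deposit has size at most $\sigma+4\bar f(i\mid P)^+$. By Equation (14), the balance before it is at least $-\sigma$.

For any $c\ge\sigma$, every other operation preserves $a_i(h)\ge-c$. An element with final balance less than $-\sigma$ is therefore below gate $h$ throughout all passes after its last negative deposit. Order these elements by the round of that deposit, breaking ties by the reverse of that round's final list. Each witness contains all earlier elements. Telescoping with $\bar f$ as above gives $\sum_ia_i(h)^-\le2n\sigma+4\le12$.

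Adding the two bounds proves the lemma. ∎

### D.3 Proof of Lemma 8

Write $\omega_i(h)=h-\frac12-z_i^\star$ for the weights in Equation (9). Initially $\Phi=0$.

Accounts at gates $h\le0$ only decrease, and their weights are negative. Accounts at gates $h>m$ only increase, and their weights are positive. These gates contribute nonnegatively to $\Phi$. Inner weights have absolute value at most $m$, so Lemma 7 gives

$$\Phi\ge-36m^2\tag{15}$$

after every round.

Now condition on the history before a round. Let $z$ be the vector recorded in that round, and put $c_i=z_i-z_i^\star$. We bound the expected change in $\Phi$, replacing each charge by its reserve as justified in Appendix D.1.

- A positive reserve is subtracted at its gate and deposited one gate higher. Its net contribution equals its amount.
- The last positive reserve of $i$ was won at gate $z_i$. Withholding $u_i$ from its deposit contributes $-(c_i+\frac12)u_i$.
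- The negative reserve is added at gate $z_i+1$. It contributes $\beta_i^-+(c_i-\frac12)\beta_i^-$.
- Each portion of $X_i^+$ lands at most $X_i^+/u_i$ gates above $z_i+1$. These portions contribute at most $(c_i+\frac12)X_i^++(X_i^+)^2/u_i$.
- Likewise, the portions of $X_i^-$ contribute at most $-(c_i-\frac12)X_i^-+(X_i^-)^2/\beta_i^-$.
- A cancellation transfers a positive amount from a higher gate to a lower one, so it decreases $\Phi$.

Consequently,

$$\mathbb E\,\Delta\Phi\le\mathbb EZ+\mathbb E\sum_i\left[-(c_i+\tfrac12)(u_i-X_i^+)+(c_i-\tfrac12)(\beta_i^--X_i^-)+\frac{(X_i^+)^2}{u_i}+\frac{(X_i^-)^2}{\beta_i^-}\right].$$

Condition further on everything before the refunds. Lemma 6 verifies the hypothesis of Lemma 5. The conditional means of $u_i-X_i^+$ and $\beta_i^--X_i^-$ are thus $g_i^+$ and $g_i^-$, plus nonnegative errors of at most $4\cdot2^{-J}u_i$ and $4\cdot2^{-J}\beta_i^-$.

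The coefficients $-(c_i+\frac12)$ and $c_i-\frac12$ are both at most $m$. The $i$th bracket therefore has conditional mean at most

$$-c_ig_i-\tfrac12|g_i|+(65J+4m2^{-J})(u_i+\beta_i^-).$$

Using $\sum_i(u_i+\beta_i^-)\le16$ and $\mathbb EZ\le32$, we obtain

$$\mathbb E\,\Delta\Phi\le-\mathbb E\langle g,z-z^\star\rangle+32+1040J+64m2^{-J}.$$

Sum over the $K$ rounds and apply Equation (15). Dividing by $mK$ and using Equation (5) proves the lemma. ∎

### D.4 Proof of Theorem 3

Take $m=\lceil\sqrt{JK}\rceil$. By Lemma 8, a run of $K\ge1$ rounds has expected suboptimality $O(\sqrt{J/K}+2^{-J})$. By Lemma 6, its expected price is at most $K\nu$, where $\nu=C_0(J+\log n)$ for an absolute constant $C_0$.

We enforce the budget by a variant of the restarts in Anonymous (2026, Proposition 11). For $\ell=1,2,\dots$, start an independent run with

$$K_\ell=\Big\lfloor\frac{B}{2^{\ell+2}\nu}\Big\rfloor$$

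rounds, and interrupt it before its price exceeds $2^{-\ell}B$. Return the output of the first run that completes. If a stage with $K_\ell=0$ is reached, return $\varnothing$. The total price is at most $B$.

By Markov's inequality, each run is interrupted with probability at most $1/4$. Stage $\ell$ is therefore reached with probability at most $4^{1-\ell}$, independently of the run at that stage.

Without interruption, stage $\ell$ has expected suboptimality $O(\sqrt{2^\ell J\nu/B}+2^{-J})$. This also holds when $K_\ell=0$, since then $2^{\ell+2}\nu/B>1$. Suboptimality is nonnegative, so

$$\mathbb E[f(\widehat S)-f^\star]\le\sum_{\ell\ge1}4^{1-\ell}\,O\Big(\sqrt{2^\ell J\nu/B}+2^{-J}\Big)=O\Big(\sqrt{J\nu/B}+2^{-J}\Big).\qquad∎$$

## E Evaluation of the Examples

### E.1 Proof of Proposition 9

Both functions are odd and bounded in absolute value by $1/2$. Each increment of $\Lambda$ is thus between one and two times the corresponding increment of $\rho$.

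**The piecewise cubic function.** Inside $[r_j,2r_j]$, an interval of length $\ell$ has $\rho_{\rm c}$-increment at least $\ell^3/(2r_j^2)$. Equality holds when it is centered at $3r_j/2$.

Let $[x,y]\subseteq[0,r]$ have length $d>0$. Its upper half lies in $[y/2,y]$, which is covered by two dyadic blocks. It therefore contains an interval of length $d/4$ inside one block with $r_j\le r$. Its increment is at least $d^3/(128r^2)$.

For the reverse bound, use centered intervals in the block with $r/4<r_j\le r/2$. Together these give

$$\Omega(r,s)\asymp\min\{r,\ r^{2/3}s^{1/3}\}.$$

The $k$th term of Equation (1) has order $\min\{1,k^{1/2}T^{-1/6}\}$, which is largest at $k=\lfloor n/2\rfloor$.

**The piecewise linear function.** We show that

$$\Omega(r,s)\asymp\min\big\{r,\ s+\min\{r^2,s^{2/3}\}\big\}.\tag{16}$$

Consider a subinterval of $[0,r]$ with $\rho_{\rm p}$-increment at most $s$. Its part outside the intervals $I_j$ has length at most $2s$. Its part inside those $I_j$ with $r_j>s^{1/3}$ has length at most $2s^{2/3}$. The remaining $I_j$ have total length at most $\frac43s^{2/3}$. Also, all $I_j$ meeting $[0,r]$ have total length at most $\frac43r^2$. This proves the upper bound.

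For the lower bound, $\Lambda$ is 1-Lipschitz, so $\Omega(r,s)\ge\min\{r,s\}$. Put $t=\min\{r,s^{1/3}\}$ and choose $j\ge2$ with $t/8<r_j\le t/4$. Then $I_j\subseteq[0,r]$ has length at least $t^2/64$ and $\Lambda$-increment at most $r_j^3\le s$. This proves Equation (16).

The $k$th term of Equation (1) therefore has order

$$\min\big\{1,\ k^{3/2}T^{-1/2}+\min\{k^{-1},\,k^{4/3}T^{-1/3}\}\big\}.$$

The inner minimum increases until $k=T^{1/7}$ and decreases afterward. Maximizing the two summands over $1\le k\le n/2$ gives the claim. ∎

### E.2 Proof of Proposition 10

(i) Constants may depend on $\rho$, so we work with $\Gamma$. There is $r_0>0$ such that $\Gamma'(t)\asymp t^{p-1}$ on $(0,r_0]$. Hence $\Omega(r,s)\gtrsim\min\{r,s^{1/p}\}$ for all $r\le1$, with a matching upper bound when $r\le r_0$.

The derivative $\Gamma'$ has finitely many zeros in $[0,1]$, each of order at most $\max\{p,q\}-1$. An interval of length $d$ thus has increment $\gtrsim d^{\max\{p,q\}}$. Intervals with an endpoint of maximal order attain this bound up to constants. Therefore

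$$\Omega(1,T^{-1/2})\asymp T^{-1/(2p)}+T^{-1/(2q)}.$$

The terms of Equation (1) with $k\ge1/r_0$ have order $\min\{1,k(k/T)^{1/(2p)}\}$. By Equation (3), the other terms are $O_\rho(\Omega(1,T^{-1/2}))$. This gives the upper bound. The terms $k=1$ and $k=\lfloor n/2\rfloor$ give the lower bound.

(ii) Here $\Lambda'(t)=b/[2\cosh(bt/2)]$. On $[0,1/k]$, this is at least $\frac b2e^{-b/(2k)}$. The $k$th term of Equation (1) is thus at most $2k^{3/2}e^{b/(2k)}/(b\sqrt T)$.

The factor $k^{3/2}e^{b/(2k)}$ equals $e^{b/2}$ for $k=1$. It is at most $b^{3/2}e^{b/4}=O(e^{b/2})$ for $2\le k<b$, and it is $O(n^{3/2})$ for $k\ge b$. With $\Upsilon\le1$, this proves the upper bound.

Since $\Lambda'\le b/2$, the term $k=\lfloor n/2\rfloor$ is at least $\min\{1,2k^{3/2}/(b\sqrt T)\}$. On $[1-1/b,1]$ we have $\Lambda'\le be^{-(b-1)/2}$, so

$$\Omega(1,T^{-1/2})\ge\min\Big\{\frac1b,\ \frac{e^{(b-1)/2}}{b\sqrt T}\Big\}=\frac{e^{(b-1)/2}}{b\sqrt T},$$

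where the equality uses $T\ge e^b$. These two terms prove the lower bound. ∎
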